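# Competing with the Optimal Policy in Restless Bandits under Exogenous Global Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless multi-armed bandit of Gafni, Yemini and Cohen, in which an exogenous global Markov process with $S$ states governs the rewards of $N$ partially observed Markovian arms. Known guarantees for this model refer to a genie that may earn only an $O(1/N)$ fraction of the optimal reward. Our objective is to compete with the optimal policy itself, in polynomial time. We develop the Virtual History Priority (VHP) algorithm, which runs each arm on a private, coalescing family of simulated global histories. We prove that VHP comes within a factor arbitrarily close to $S^2(S+1)$ of the optimum, whatever the number of arms and the transition probabilities. A finite-sample regret bound shows that the same factor is attained under unknown dynamics. When the global process may also change the local transition rules arbitrarily, we obtain a factor $O(N^{\epsilon})$ in polynomial time for every fixed $\epsilon>0$, up to a small additive error. When the global process is hidden, a factor $N^{1-\epsilon}$ is NP-hard.

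## I. Introduction

In a restless multi-armed bandit (RMAB), a player selects one of $N$ arms in each slot. Every arm evolves as a Markov chain, and only the selected arm is observed. Gafni, Yemini and Cohen [1] added an exogenous global Markov process that determines which local chain generates each arm's reward. They gave a learning algorithm with logarithmic regret against a tractable genie. We ask how much of the *optimal* reward a tractable algorithm can secure in their model.

### A. Applications

The motivating example in [1] is dynamic spectrum access. The global process describes a primary user, and the local chains describe fading channels. Channel memory is what makes opportunistic access profitable, since a user can search for a channel that is good now and follow it. A policy based only on stationary means gives up this gain.

### B. Performance Measure

General RMAB planning is PSPACE-hard [2], and [1] therefore uses a restricted benchmark. Its genie predicts the next global state and plays the arm with the best stationary mean under that prediction. For $S=1$ this is the best fixed arm, which can lose a factor $\Omega(N)$. An example is given by $N$ very slow arms that each pay a large reward a $1/N$ fraction of the time. The belief-based myopic policy can also lose a factor $\Omega(N)$ [3, Sec. 1.3 and Thm. 2.1].

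We compare with the best history-dependent policy that knows all the dynamics. A factor $N$ is trivial, because the optimal reward is at most the sum of the arms' mean rewards.

### C. Main Results

1) *A constant factor.* In the model of [1], VHP is within a factor $S^2(S+1)/(1-\epsilon)$ of optimal (Theorem 1). For a two-state primary user this is $12/(1-\epsilon)$. The local chains need not be monotone or reversible, and their mixing times do not appear.

2) *Learning.* If every global state has a positive probability of repeating, the same factor is attained with no knowledge of the transition probabilities (Theorem 2).

3) *Modulated dynamics.* If the global state arbitrarily modulates the local transitions, we obtain a factor $O(k^2N^{1/k})$, up to an additive error, in polynomial time for every fixed $k$. This factor does not depend on $S$ (Theorem 3).

4) *Hidden global process.* The conclusion of [1] asks about an unobserved global process. In that case the trivial factor $N$ is essentially the best possible unless P = NP (Theorem 4).

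### D. Related Work

Logarithmic regret for RMABs is known against the best fixed arm [4], [5] and, under gap and stability conditions, against the myopic policy [6]. The bounds in [7]–[9] refer to the optimal policy but rely on solving the planning problem.

The closest work is by Guha, Munagala and Shi [3]. They obtain a factor $2+\epsilon$ for independent, positively correlated two-state arms, and a factor $2$ for a class of monotone bandits. Approximation and learning for matchings under a monotonicity assumption appear in [10]. Brown and Zhang [11] treat a shared Markov signal and prove asymptotic optimality as the system grows. We know of no earlier polynomial-time guarantee better than $N$ for the model of [1] with a nontrivial global process.

Several of our tools are borrowed. Relaxing the activation constraint is due to Whittle [12], and ordering arms by reward per play appears in [13]. Simulated single-arm trajectories guide the real arms in [14]. Coalescing random maps are familiar from [15]. Theorem 3 uses the sampled scenario trees of multistage stochastic programming [16]. Theorem 4 uses a hidden random constraint, as in hardness proofs for partially observed decision processes [17]. The main new steps are to replace the *global* history by coalescing virtual histories, to bound the resulting overhead by a function of $S$ alone, and to reduce the modulated problem to $k$ stages.

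## II. System Model and Problem Formulation

The global process $s_t$ is a Markov chain on a set $\mathcal S$ of size $S$. It has transition probabilities $p_{gh}$ and stationary distribution $\pi$, and $\pi_{\min}=\min_s\pi_s$. For each arm $i$ and each $s\in\mathcal S$ there is a local chain $X^i_s(t)$ with stationary distribution $\pi^i_s$. Its state space $\mathcal X^i_s$ consists of at most $m$ rewards in $(0,x_{\max}]$. These $NS+1$ chains are independent, irreducible and aperiodic. They start in stationarity and all advance in every slot.

In slot $t=1,2,\dots$ the player uses past observations to select an arm $i$, and receives $X^i_{s_t}(t)$. As in [1], the sets $\mathcal X^i_s$, $s\in\mathcal S$, are disjoint, so the reward reveals $s_t$. We write $n$ for the bit length of the model's description.

Let $R(T)$ be the expected reward of a policy in $T$ slots, and let $\mathrm{OPT}(T)$ be its maximum over policies that know the model. By stationarity, $\mathrm{OPT}$ is superadditive. Hence
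$$g^*\triangleq\lim_{T\to\infty}\frac{\mathrm{OPT}(T)}{T}=\sup_T\frac{\mathrm{OPT}(T)}{T}.$$
We define the approximation factor and the regret by
$$\alpha\triangleq S^2(S+1),\qquad r(T)\triangleq \frac{Tg^*}{\alpha}-R(T).$$

## III. The Virtual History Priority (VHP) Algorithm

### A. Design Principles of VHP

A relaxation gives each arm a rule for requesting plays, so that the requests fit into the available slots on average. If all the rules watch the true global process, their requests are correlated, and an average constraint does not control collisions.

VHP therefore hides the true global history from the rules. Each arm uses a simulated history with the correct distribution, which makes the arms' requests independent. A fresh history in every slot would require too many observations. The simulated histories are therefore made to coalesce, so that many slots share the same observations.

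Sections III-B to III-D assume a known model.

### B. The Relaxation

Fix an integer $L\ge1$. A *rule* for the pair $(i,s)$ watches a stationary global path $s_0,\dots,s_{L-1}$ as it unfolds, and is told $X^i_s(0)$. At any time $k$ with $s_k=s$ it may make a *request*, which earns and reveals $X^i_s(k)$. Rules may be randomized and history dependent. Let $\nu_i$ be the expected number of requests and $w_i$ the expected reward. Define
$$W_s\triangleq\max\Big\{\sum_iw_i:\ \sum_i\nu_i\le\pi_sL\Big\},\qquad \Lambda_L\triangleq\frac1L\sum_sW_s, \tag{1}$$
where the maximum is over one rule for each arm.

Each rule controls a finite-horizon Markov decision process. Its state consists of the time, the global state, and the time and value of the last local observation, so there are at most $L^2Sm$ states. Thus (1) is a linear program in occupation measures, and optimal rules can be computed in time polynomial in $n$ and $L$.

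Let $p^*_{gh}=\pi_hp_{hg}/\pi_g$ be the reversed global kernel, and let $\mathbb P^*_h$ be the law of the reversed chain started at $h$. Let $\tau_g\ge0$ be its first hitting time of $g$. Put
$$\kappa_s\triangleq S+\sum_{g\ne s}\sum_{h\in\mathcal S}\mathbb P^*_h(\tau_s<\tau_g). \tag{2}$$

VHP selects a *target state* $s$ that maximizes $W_s/\kappa_s$, and takes optimal rules for it. For this state, write
$$X^i=X^i_s,\qquad f_i=\frac{\nu_i}{\pi_sL},\qquad \rho_i=\frac{w_i}{\pi_sL}.$$
Then $\sum_if_i\le1$. Number the arms in nonincreasing order of $\rho_i/f_i$, placing those with $f_i=0$ last.

### C. Virtual Histories

For every arm $i$, VHP draws the following variables, all independently:

- an offset $\theta_i$, uniform on $\{1,\dots,L\}$, so that the arm's *blocks* start at $\theta_i,\theta_i+L,\dots$;
- for every time $u$, a coin for the rule's decision at time $u$;
- for every time $u$ and global state $g$, a *parent* $F_{i,u}(g)$ with distribution $p^*_{g\,\cdot}$.

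The *line* of $(t,g)$ is the backward path defined by $g_t=g$ and $g_{u-1}=F_{i,u}(g_u)$. It has the law of the global history conditioned on $s_t=g$. Two lines that meet agree at all earlier times.

For $t\ge\theta_i$, let $b$ be the start of the block containing $t$. Run the rule of arm $i$ from time $b$ to time $t$, using the line of $(t,s)$ as its global path and $X^i$ as its local path. Let $Q_i(t)$ consist of $b$ and the request times of this run. Let $A_i(t)$ indicate a request at time $t$. For $t<\theta_i$, put $Q_i(t)=\emptyset$ and $A_i(t)=0$. Coalescence gives
$$u\in Q_i(t)\setminus\{b\}\ \Longrightarrow\ \text{the line of }(t,s)\text{ passes through }(u,s),\text{ and }A_i(u)=1. \tag{3}$$

### D. The Selection Rule

VHP keeps a *record* of $X^i$ up to a time $\ell_i$, initially $0$. In slot $t$ it proceeds as follows.

1. Call arm $i$ *pending* if $Q_i(t)$ contains a time later than $\ell_i$. To decide this, run the rule on the record until it first needs a value beyond $\ell_i$.
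2. Play the pending arm with the smallest index. If there is none, play any arm and discard its local observation.
3. If a pending arm $i$ was played and $s_t=s$, call the slot a *service* of $i$. Append the observed value $X^i(t)$ to the record. Fill in the missing times by sampling from the Markov bridge between the previous record and this value, and set $\ell_i=t$. If $s_t\ne s$, change nothing.

At an arm's first service, the missing values are sampled from the stationary chain conditioned on its final value.

### E. Exploration and Exploitation Phases

Under unknown dynamics the player is given only the state spaces. It works in epochs with $L=2,4,8,\dots$.

In the exploration phase of an epoch, each arm is played for $L^6+1$ consecutive slots. Two consecutive slots in global state $s$ exhibit a transition of $X^i_s$. Global transitions are counted during the first arm's run. Each transition row is estimated by adding one to every count and normalizing.

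The exploitation phase consists of $L^5$ *frames* of $L^2$ slots. In each frame VHP is run afresh, with parameter $L$, for the estimated model.

## IV. Performance and Regret Analysis

**Theorem 1.** *For all $L,T\ge1$, we have $\mathrm{OPT}(T)\le Tg^*\le T\Lambda_L$. Under a known model, VHP runs in time polynomial in $n$, $L$ and $T$, and earns*
$$R(T)\ \ge\ \Big(1-\frac{2N}{L\pi_{\min}}-\frac{2L}{T}\Big)\frac{T\Lambda_L}{S^2(S+1)}. \tag{4}$$
*In particular, if $L=\lceil 4N/(\epsilon\pi_{\min})\rceil$ and $T\ge4L/\epsilon$, then $R(T)\ge(1-\epsilon)\,\mathrm{OPT}(T)/\alpha$.*

The longest mean return time of the global process, $1/\pi_{\min}$, enters the running time and the required horizon. It does not enter the factor. Restarting VHP every $\lceil4L/\epsilon\rceil$ slots keeps the work per slot bounded on an infinite horizon.

For a chain with matrix $P$, let $d(k)=\max_{x,y}\|P^k(x,\cdot)-P^k(y,\cdot)\|_{TV}$. Let $M\ge1$ bound $\sum_{k\ge0}d(k)$ for all $NS+1$ chains, and let $\gamma=\min_{i,s,x}\pi_sp_{ss}\pi^i_s(x)$.

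**Theorem 2.** *Assume $p_{ss}>0$ for all $s$. The algorithm of Section III-E runs in time polynomial in $n$ and $T$, and for all $T$,*
$$r(T)\le C\,x_{\max}\,T^{6/7},$$
*where $C$ is polynomial in $N,S,m,M$ and $1/\gamma$. Consequently, $R(T)\ge(1-\epsilon)\,\mathrm{OPT}(T)/\alpha$ for all $T\ge(C\alpha/(\epsilon\gamma))^7$.*

Thus, for any factor larger than $\alpha$, the regret is bounded above by a constant. Theorem 2 is proved in Appendix E.

*Proof of Theorem 1.* We use four lemmas, proved in Appendices A–D. The first shows that the relaxation is valid.

**Lemma 1.** *$g^*\le\Lambda_L$.*

The second allows us to treat the filled-in values as true values. We state it in a form that also covers Section V-A.

**Lemma 2.** *Suppose that, given the global path, the local chains are independent Markov chains whose transition matrices up to time $t$ are known after slot $t$. Consider a policy whose services are determined by its records, its coins and the global states so far. The joint law of the global path, the services and the records is the same whether gaps are filled by Markov bridges or by the true local paths.*

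The reward of a service is a recorded value, and all other rewards are nonnegative. We may therefore assume that the records are true.

The third lemma bounds the probability that a virtual request is ever needed. Let $E_i(u)$ be the event that, for some $t\ge u$ with $s_t=s$, arm $i$'s line of $(t,s)$ passes through $(u,s)$.

**Lemma 3.** *$\mathbb P(E_i(u))\le\kappa_s\pi_s$. Moreover, $2\sum_g\kappa_g=\alpha$.*

**Lemma 4.** *For $t\ge L$, $\mathbb E[X^i(t)A_i(t)]=\rho_i$. The expected number of services of arm $i$ by time $T$ is at most $T(\kappa_s\pi_sf_i+1/L)$.*

Let $D_i(t)$ be the event that $s_t=s$ and no arm $j<i$ is pending at time $t$. By the priority order, $D_i(t)$ is determined by the global path and by the local paths and private variables of the arms $j<i$. The product $X^i(t)A_i(t)$ is determined by the local path and private variables of arm $i$ alone. The two are therefore independent.

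If $D_i(t)$ occurs and $A_i(t)=1$, then arm $i$ is the first pending arm, and VHP earns $X^i(t)$. Hence
$$R(T)\ge\sum_i\rho_i\sum_{t=L}^T\mathbb P(D_i(t)).$$

A slot with $s_t=s$ in which $D_i(t)$ fails is a service of an arm $j<i$. Put $\Phi_i=f_1+\dots+f_i$ and $\beta=1-N/(L\pi_{\min})-L/T$. We may assume $\beta>0$, since otherwise (4) is trivial. Lemma 4 gives
$$R(T)\ge T\pi_s\sum_i\rho_i\,(\beta-\kappa_s\Phi_{i-1})^+.$$

Let $\psi(z)=\rho_i/f_i$ on $(\Phi_{i-1},\Phi_i]$, and let $\psi=0$ on $(\Phi_N,1]$. Both $\psi$ and $(\beta-\kappa_sz)^+$ are nonincreasing, and $\beta\le1\le\kappa_s$. By Chebyshev's integral inequality,
$$\sum_i\rho_i(\beta-\kappa_s\Phi_{i-1})^+\ge\int_0^1\psi(z)(\beta-\kappa_sz)^+dz\ge\frac{\beta^2}{2\kappa_s}\sum_i\rho_i .$$
By the choice of the target state and Lemma 3,
$$R(T)\ge\frac{\beta^2T}{2L}\cdot\frac{W_s}{\kappa_s}\ge\frac{\beta^2T}{2L}\cdot\frac{\sum_gW_g}{\sum_g\kappa_g}=\frac{\beta^2T\Lambda_L}{\alpha}.$$
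Since $\beta^2\ge2\beta-1$, (4) follows. The algorithm only solves (1), solves linear systems for (2), follows lines and samples bridges. Each of these takes polynomial time. ∎

## V. Modulated Dynamics and Hidden Global Process

### A. Modulated Local Dynamics

Now suppose that arm $i$ has a single local state $X^i(t)$, $t\ge0$, with at most $m$ values. The initial states are independent of each other and of the global chain. Given the global path, the arms are independent, and $X^i(t)$ is drawn from row $X^i(t-1)$ of an arbitrary stochastic matrix $P^i_{s_t}$. Playing arm $i$ earns $h^i(s_t,X^i(t))\in[0,1]$ and reveals $X^i(t)$ and $s_t$. The model is known. We assume neither stationarity nor ergodicity.

Here a relaxation such as (1) can lose a factor $N$ even for $S=2$. For example, let the global process be a fair coin, and let all arms pay exactly when the last $1+\log_2N$ tosses are heads. A different method is needed.

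**Theorem 3.** *Let $1\le k\le\log_2N$, $K=\lceil N^{1/k}\rceil$ and $\delta\in(0,1)$. In the modulated model there is a policy, running in time polynomial in $T$ and $(n/\delta)^k$, with*
$$R(T)\ \ge\ \frac{\mathrm{OPT}(T)-\delta T-2N^2}{16(k+1)^2K}.$$

An optimal policy may base a play on an arbitrarily long chain of adaptive observations. Appendix F shows that $k$ observations at fixed checkpoints suffice, at the price of $O(kK)$ times as many plays. The problem then becomes a stochastic linear program with $k$ stages.

### B. Hidden Global Process

Return to Section II, but allow the sets $\mathcal X^i_s$ to overlap and let the player see only its rewards.

**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to approximate $g^*$ within a factor $N^{1-\epsilon}$, even if every local chain is i.i.d. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy earns $Tg^*/N^{1-\epsilon}$ over a polynomial horizon $T$ on all such instances.*

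The instances, constructed in Appendix G, have $S$ polynomial in $N$. They are also instances of the modulated model with $s_t$ withheld. In that model, hiding the global process therefore changes the best exponent of $N$ attainable in polynomial time from $0$ to $1$.

## VI. Conclusion

In the model of [1], an efficient learner can secure a fraction of the optimal reward that depends only on the number of global states. Under arbitrary modulation the loss can be kept below any power of $N$, and under a hidden global process it is essentially $N$.

We do not claim that the factor $S^2(S+1)$ or the exponent $6/7$ is best possible. It remains open whether an absolute constant factor is attainable in polynomial time for every observed global process.

## Appendix A: Proof of Lemma 1

Fix a policy, a window of $L$ slots starting at $t_0$, and a pair $(i,s)$. Declare a request whenever the policy plays arm $i$ while the global state is $s$. Inside the window, the policy sees $X^i_s$ only at these requests.

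Consider the global path and the path of $X^i_s$ before $t_0$, all the other local chains, and the policy's coins. Given $(s_{t_0},X^i_s(t_0))$, these variables are independent of the future of the pair $(s_t,X^i_s(t))$. A randomized rule can therefore sample them itself and simulate the policy. This rule has the same expected number of requests and the same expected reward from them.

For each $s$, the resulting rules satisfy $\sum_i\nu_i=\pi_sL$. So the expected reward in the window is at most $\sum_sW_s=L\Lambda_L$. Summing over consecutive windows proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Condition on the global path and the policy's coins. We show by induction on the slot that both versions have the following property. Given the records, the continuations of the true chains after their last services are independent Markov chains, started from the last recorded values. A chain that has never been served has its original law.

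The next service is a function of the records, so its choice gives no information about these continuations. With true filling, the appended segment has the law of the chain run from the last recorded value. With bridge filling, the endpoint has the corresponding marginal law, and the interior has its conditional law given the endpoint. The appended segment thus has the same law in both versions.

In both versions the endpoint is the true current state. The Markov property then restores the induction hypothesis. ∎

## Appendix C: Proof of Lemma 3

Let $Y$ be the reversed chain, and let $\tau_g^+\ge1$ be its first positive time in $g$. We use the standard identity [18, Sec. 1.7]
$$\sum_{k\ge1}\mathbb P^*_g(Y_k=h,\ \tau_g^+>k)=\frac{\pi_h}{\pi_g}\qquad(h\ne g). \tag{5}$$

**Step 1: Reduction to the first real visit.** Let $u+k$ be the first time at or after $u$ at which the true global state is $s$. By time reversal, a given $k\ge0$ has probability $\pi_s\mathbb P^*_s(\tau_s^+>k)$.

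If $E_i(u)$ occurs, the line that witnesses it starts at time $u+k$ or later. So for some $h$, the line of $(u+k,h)$ passes through $(u,s)$. For fixed $k$, let $v_k$ be the probability that such an $h$ exists. The lines are independent of the true global path, and $v_0=1$. Hence
$$\frac{\mathbb P(E_i(u))}{\pi_s}\le\sum_{k\ge0}\mathbb P^*_s(\tau^+_s>k)\,v_k=1+\sum_{g\ne s}\sum_{k\ge1}a_k(g)\,v_k, \tag{6}$$
where $a_k(g)=\mathbb P^*_s(Y_k=g,\ \tau_s^+>k)$.

**Step 2: Splitting the lines.** Fix $g\ne s$. Suppose a line from time $u+k$ to $(u,s)$ visits state $g$, and let $u+j$ be the visit closest to $u$. Then the line of $(u+j,g)$ reaches $(u,s)$ without returning to $g$. There is only one such line for each $j$, so by (5) this has probability at most $\pi_s/\pi_g$. A union bound over the lines that avoid $g$ gives
$$v_k\le\frac{\pi_s}{\pi_g}+\sum_h\mathbb P^*_h(Y_k=s,\ \tau_g>k). \tag{7}$$

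**Step 3: Summation.** By (5), $\sum_ka_k(g)=\pi_g/\pi_s$. The first term of (7) therefore contributes $1$ to $\sum_ka_k(g)v_k$.

For the second term, let $q=\mathbb P^*_s(\tau_g<\tau^+_s)>0$, and note that $a_k(g)\le q$. Started from $s$, the number of visits to $s$ before $\tau_g$ is geometric with mean $1/q$. Therefore
$$\sum_{k\ge0}\mathbb P^*_h(Y_k=s,\ \tau_g>k)=\frac{\mathbb P^*_h(\tau_s<\tau_g)}{q}.$$
It follows that
$$\sum_{k\ge1}a_k(g)v_k\le1+\sum_h\mathbb P^*_h(\tau_s<\tau_g).$$
Substituting in (6) gives $\mathbb P(E_i(u))\le\kappa_s\pi_s$.

Finally, $\mathbb P^*_h(\tau_s<\tau_g)+\mathbb P^*_h(\tau_g<\tau_s)=1$ for $g\neq s$. Thus $\sum_g\kappa_g=S^2+S\binom S2=\alpha/2$. ∎

## Appendix D: Proof of Lemma 4

Suppose that $t$ has position $k\in\{0,\dots,L-1\}$ in its block. The line of $(t,s)$ has the law of the global path conditioned on being in $s$ at position $k$. The chain $X^i$ is stationary and independent of the line. A rule makes requests only in state $s$. Hence the conditional means of $A_i(t)$ and $X^i(t)A_i(t)$ equal the rule's request probability and expected reward at position $k$, each divided by $\pi_s$.

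Each position has probability $1/L$ when $t\ge L$, and at most $1/L$ otherwise. So $\mathbb E[X^i(t)A_i(t)]=\rho_i$ for $t\ge L$, and $\mathbb E[A_i(t)]\le f_i$ for all $t$.

Charge a service of arm $i$ at time $t$ to some $u\in Q_i(t)\cap(\ell_i,t]$. These intervals are disjoint for different services, so no time is charged twice. The expected number of block starts in $[1,T]$ is $T/L$. If a charged time $u$ is not a block start, then by (3), $A_i(u)=1$ and $E_i(u)$ occurs.

The event $E_i(u)$ depends only on the true global path and on the parents $F_{i,u'}$ with $u'>u$. The variable $A_i(u)$ depends on neither, so the two are independent. By Lemma 3 their joint probability is at most $f_i\kappa_s\pi_s$. Summing over $u\le T$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

Scale the rewards so that $x_{\max}=1$. The letter $C$ denotes polynomials in $N,S,m,M,1/\gamma$ that may change from line to line. Fix an epoch, put $J=L^6$ and $H=L^2$, and mark estimated quantities with a hat.

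**Step 1: Estimation.** Fix a row $x$ of the chain $(i,s)$, with entries $P(x,y)$. Over the $J$ pairs of consecutive slots in arm $i$'s run, let
$$I_t=\mathbf 1\{s_t=s_{t+1}=s,\ X^i_s(t)=x\},\qquad Z=\sum_tI_t.$$
Then $\mathbb E I_t=p\ge\gamma$. For $k\ge1$, $\mathrm{Cov}(I_t,I_{t+k})\le p\,(d_{\rm global}(k-1)+d_{\rm local}(k))$. Thus $\mathrm{Var}\,Z\le5MJp$, and $\mathbb P(Z<Jp/2)\le20M/(J\gamma)$.

The sum $\sum_tI_t\big(\mathbf 1\{X^i_s(t+1)=y\}-P(x,y)\big)$ is a martingale with variance at most $Jp$. On the event $Z\ge Jp/2$, the error $|\hat P(x,y)-P(x,y)|$ is at most $2/(Jp)$ times the sum of $m$ and the martingale's absolute value. Rows of the global chain are handled in the same way, with $I_t=\mathbf 1\{s_t=s\}$. So the largest total variation error $\Delta$ of a row satisfies $\mathbb E\Delta\le C/L^3$.

For each chain, $\hat\pi-\pi=\sum_{k\ge0}\hat\pi(\hat P-P)P^k$, which gives $\|\hat\pi-\pi\|_{TV}\le M\Delta$. Let $\xi$ be the total variation distance between the stationary $H$-slot trajectories of all chains under the true and estimated models. Then
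$$\xi\le(NS+1)(M+H)\Delta,\qquad \mathbb E\xi\le C/L .$$

**Step 2: Stability of the relaxation.** Run optimal rules for $W_s$ in the estimated model. Each $w_i$ and $\nu_i$ changes by at most $L\xi$, and $|\hat\pi_s-\pi_s|\le\xi$. The constraint in (1) is therefore exceeded by at most $(N+1)L\xi$.

Switch each rule off with a common probability that removes the excess. Since rewards are at most $1$, this loses no more reward than the excess. By Lemma 1,
$$\hat\Lambda_L\ge\Lambda_L-3NS\xi\ge g^*-3NS\xi .$$

**Step 3: One frame.** Suppose first that a frame starts in stationarity, independently of the estimates. Its expected reward then differs by at most $H\xi$ from its expected reward in the estimated model, where Theorem 1 applies.

If $\xi\le\pi_{\min}/2$, then $\hat\pi_{\min}\ge\pi_{\min}/2$. Also $\hat\Lambda_L\le1$. So the frame falls short of $Hg^*/\alpha$ by at most
$$H\Big(\xi+3NS\xi+\frac{4N}{L\pi_{\min}}+\frac2L+\frac{2\xi}{\pi_{\min}}\Big),$$
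where the last term covers the case $\xi>\pi_{\min}/2$. As $\pi_{\min}\ge\gamma$, the expectation of this bound is at most $CL$.

Given the exploration data, the law of the initial state of frame $j$ is within $\sum_{\rm chains}d((j-1)H)$ of stationarity. Over all frames of the epoch, this costs at most $H(NS+1)M$ more.

**Step 4: Summation.** Exploration costs at most $N(L^6+1)$, and an unfinished frame costs at most $H$. So any initial part of the epoch contributes at most $CL^6$ to the regret. Every epoch begun by time $T$ has $L\le2T^{1/7}$. Summing the geometric series gives $r(T)\le CT^{6/7}$.

Always playing the arm with the largest reward value shows that $g^*\ge\gamma$, which yields the last assertion. ∎

## Appendix F: Proof of Theorem 3

Note that $K\ge2$ and $N\le K^k\le N^2$.

**Step 1: The checkpoint trees.** A *node* $v$ of level $j\in\{0,\dots,k\}$ is an interval of slots $[bK^j,(b+1)K^j)$. Its children are its $K$ subintervals of level $j-1$. The roots are the level-$k$ nodes with $b\ge1$, and the leaves are single slots.

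The *checkpoint* of $v$ is $c(v)=(b-1)K^j$. For $j\ge1$, the *window* of $v$ is $(c(v),\,bK^j-K^{j-1}]$. It contains at least $K^j/2$ slots and ends no later than the checkpoint of any child. The window of a leaf $t$ is $\{t\}$, and its checkpoint is $t-1$. Windows of the same level are disjoint.

We define a relaxed problem on each tree. *Selecting* arm $i$ at an inner node $v$ reveals $X^i(c(v))$. Selecting it at a leaf $t$ earns $h^i(s_t,X^i(t))$. All arms are selected at the root. The *label* of arm $i$ at a non-root node $v$ is $(a,x)$, where $a$ is the lowest proper ancestor of $v$ at which it was selected and $x=X^i(c(a))$.

A *plan* assigns to each non-root node $v$ of level $j$ label masses $z_v(i,a,x)$ and selected masses $y_v(i,a,x)$. They may depend on the global path only up to $c(v)$, and must satisfy
$$0\le y_v\le z_v,\qquad\|y_v\|_1\le2K^{j+1}. \tag{8}$$
Let $\Pi^i_{u,t}=P^i_{s_{u+1}}\cdots P^i_{s_t}$. For a child $w$ of a non-root node $v$, and for $a$ above $v$, we require
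$$\begin{aligned}z_w(i,a,x)&=z_v(i,a,x)-y_v(i,a,x),\\ z_w(i,v,x')&=\sum_{a,x}y_v(i,a,x)\,\Pi^i_{c(a),c(v)}(x,x').\end{aligned} \tag{9}$$
For a child $w$ of the root $a$, $z_w(i,a,\cdot)$ is the law of $X^i(c(a))$ given the global path. The *value* of the plan is the expectation of
$$\sum_{\text{leaves }t}\ \sum_{i,a,x,x'}y_t(i,a,x)\,\Pi^i_{c(a),t}(x,x')\,h^i(s_t,x'). \tag{10}$$

**Step 2: Every policy yields a plan of at least its value.** Fix a policy and a tree contained in $[1,T]$. Let $v$ have parent $v'$. Select arm $i$ at $v$ if the policy plays it during the *range* of $v$. The range is $(c(v'),c(v)]$ for an inner node and $(c(v'),t]$ for a leaf $t$.

Let $z_v$ be the conditional probabilities of the labels given the global path. Let $y_v$ be the conditional probabilities of the labels together with selection at $v$. These events are determined by the history up to $c(v)$, so $z_v$ and $y_v$ depend only on the global path up to $c(v)$. A range contains fewer than $2K^{j+1}$ slots, which gives (8).

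The ranges along a branch are consecutive intervals. So arm $i$ has label ancestor $a$ and is selected at $v$ exactly when it was selected at $a$ and its *first* play after $c(a)$ lies in the range of $v$. Before that play, the policy sees nothing of $X^i$ after $c(a)$. The event is thus a function of $X^i$ up to $c(a)$, the other arms, the global path and the policy's coins. Given the global path and $X^i(c(a))$, it is independent of the later evolution of $X^i$.

This proves (9), and shows that the plan's value is the expected reward of the selections at the leaves. The arm played at $t$ is always selected at leaf $t$. So the value is at least the policy's expected reward on the tree.

**Step 3: Computing a nearly optimal plan.** For a node $v$ of level $j$, let $V_v(z,\omega)$ be the best value obtainable in its subtree from masses $z$, given the global history $\omega$ up to $c(v)$. Here $z\ge0$ has at most $Nkm$ coordinates, $\|z\|_1\le N$, and $0\le V_v\le NK^k$.

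The function $V_v$ is nondecreasing in $z$, since extra mass can be left unselected. Conversely, suppose mass is removed and all the fractions $y/z$ are kept. By linearity no mass increases, so (8) still holds. Since (9) conserves total mass, each leaf loses at most the mass removed. Hence $V_v$ is $K^k$-Lipschitz in the $\ell_1$ norm.

At time $c(v)$, the player builds a scenario tree. For each child $w$ it draws $B$ independent continuations of the global path up to $c(w)$, and repeats this recursively. Expected leaf rewards are computed exactly. Maximizing the sampled value subject to (8) and (9) is a linear program with $O((KB)^k)$ nodes. The player uses only its first decision $y_v$, and solves afresh at later checkpoints.

Put $\eta=\delta/(4k)$. Take an $\eta/(4K^k)$-net of the possible $z$, of size at most $(1+8NK^k/\eta)^{Nkm}$. By Hoeffding's inequality, some $B$ polynomial in $n/\delta$ ensures that, for every history at $v$ and every child $w$,
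$$\mathbb E\sup_z\Big|\frac1B\sum_{l=1}^BV_w(z,\omega_l)-\mathbb E\,V_w(z,\omega_1)\Big|\le\eta,$$
where $\omega_1,\dots,\omega_B$ are the sampled continuations.

At a level-$j$ node, consider the uniform error in $z$ of the sampled total value of its children. Let $e_j$ be the supremum of its expectation over nodes and histories, with $e_0=0$. Maximization does not increase a uniform error. So $e_j\le K(e_{j-1}+\eta)$, and hence $e_j\le2K^j\eta$.

The decision at a level-$j$ node loses at most $2e_j$ in expectation relative to $V_v$. A tree has $K^{k-j}$ such nodes. The resulting randomized plan is always feasible, and its value is within $4kK^k\eta=\delta K^k$ of optimal.

At most $2N^2$ slots of $[1,T]$ lie outside complete trees. By Step 2, the total value of the plans on complete trees is at least
$$\mathrm{OPT}(T)-\delta T-2N^2. \tag{11}$$

**Step 4: Executing the plan.** Activate each arm independently with probability $p=1/(8K(k+1)^2)$. An active arm is selected at every root. At a node $v$ where its label is $(a,x)$, it is selected with probability $y_v(i,a,x)/z_v(i,a,x)$, using a private coin. Each selection is assigned a uniformly random slot in the node's window.

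A selection is *issued* if all the arm's selections at ancestors of that node were served. In that case the player knows the label by the checkpoint. If exactly one arm has issued selections in a slot, that arm is played and they are *served*. Otherwise any arm is played and its local observation is discarded. By Lemma 2, we may assume that a service reveals the arm's entire past, including its state at the checkpoint.

Condition on the global path and the samples of Step 3. The selections, issued or not, are then independent across arms. By induction using (9), an active arm has label $(a,x)$ and is selected at $v$ with probability $y_v(i,a,x)$.

By (8), the window lengths and $N\le K^k$, the expected number of selections assigned to any fixed slot is at most
$$p\cdot4K(k+1)=\frac1{2(k+1)}.$$
Condition further on the path and coins of arm $i$, and suppose it is selected at leaf $t$. Its selections on that branch occupy at most $k+1$ slots. With probability at least $1/2$, no other arm has a selection in any of them. In that case all are served and the reward at $t$ is earned.

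The policy therefore earns at least $p/2$ times (11). ∎

## Appendix G: Proof of Theorem 4

We use the following result [19]. For every $\epsilon>0$, it is NP-hard to approximate the size $\iota$ of a largest independent set in an $N$-vertex graph within a factor $N^{1-\epsilon}$.

**Construction.** Identify the vertices and the arms with $\mathbb Z_N$. Let the graph have $E$ edges, and put $D=E+5$. An arm *shows* a symbol $y\in\{0,\dots,N+1\}$ by paying $(y+1)/(N(N+2)D)$. The global process runs in independent rounds.

1. It idles, leaving with probability $1/2$ per slot, while all arms show $N$. It then spends one slot in which all arms show $N+1$.
2. It draws a uniform vertex $v$, sets $\sigma=0$, and spends one slot on each edge, in a fixed order. If the edge contains $v$, it draws a uniform *share* $z\in\mathbb Z_N$ and adds it to $\sigma$, and arm $v$ shows $z$. In all other cases an arm shows an independent uniform element of $\mathbb Z_N$.
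3. For one slot, all arms show $v$.
4. In the final slot, arm $\sigma$ pays $1$ and the other arms show $0$.

The global state stores the position in the round together with $v$, $\sigma$ and $z$. On its reachable states, this is an irreducible aperiodic chain of polynomial size. Every local chain is constant or i.i.d. uniform. A round has mean length $D$, and symbols pay at most $1/(ND)$ per slot.

**Lower bound.** Fix a largest independent set. On each edge, play its endpoint in the set if there is one. If $v$ belongs to the set, the player sees every share. It then learns $v$, computes $\sigma$ and wins the final reward. So $g^*\ge\iota/(ND)$.

**Upper bound.** Under any policy, each symbol seen in an edge slot is uniform given $v$ and the past. The plays in these slots are therefore independent of $v$. The vertices that are played on all their edges form an independent set, so $v$ is among them with probability at most $\iota/N$.

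If $v$ is not among them, some share is unseen. Then $\sigma$ is uniform given $v$ and all the observations. A round is thus won with probability at most $(\iota+1)/N$, and
$$\frac{\iota}{ND}\le g^*\le\frac{\iota+2}{ND}\le\frac{3\iota}{ND}.$$

An $N^{1-\epsilon}$-approximation of $g^*$ hence gives a $3N^{1-\epsilon}$-approximation of $\iota$. Applying [19] with $\epsilon/2$ proves the first claim.

For the second claim, such a policy would satisfy $g^*/N^{1-\epsilon}\le R(T)/T\le g^*$, with $g^*\ge1/(ND)$. Polynomially many simulations would estimate $R(T)/T$ within a factor $2$ with high probability. This would approximate $\iota$ within $O(N^{1-\epsilon})$ in randomized polynomial time. ∎

## References

[1] T. Gafni, M. Yemini, and K. Cohen, "Learning in restless bandits under exogenous global Markov process," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

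[3] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010. Numbering follows arXiv:0711.3861.

[4] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] H. Liu, K. Liu, and Q. Zhao, "Learning in a changing world: Restless multiarmed bandit with unknown dynamics," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

[7] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *Theor. Comput. Sci.*, vol. 558, 2014.

[8] S. Wang, L. Huang, and J. C. S. Lui, "Restless-UCB, an efficient and low-complexity algorithm for online restless bandits," in *NeurIPS*, 2020.

[9] X. Zhou, Y. Xiong, N. Chen, and X. Gao, "Regime switching bandits," in *NeurIPS*, 2021.

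[10] "Learning restless matchings: Dynamic-oracle regret and efficient approximation," arXiv:2612.47885.

[11] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, vol. 70, 2022.

[12] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[13] S. Guha and K. Munagala, "Approximation algorithms for budgeted learning problems," in *STOC*, 2007; V. F. Farias and R. Madan, "The irrevocable multiarmed bandit problem," *Oper. Res.*, vol. 59, 2011.

[14] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *NeurIPS*, 2023.

[15] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

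[16] A. Shapiro, "On complexity of multistage stochastic programs," *Oper. Res. Lett.*, vol. 34, 2006; C. Swamy and D. B. Shmoys, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM J. Comput.*, vol. 41, 2012.

[17] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987; C. Lusena, J. Goldsmith, and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *J. Artif. Intell. Res.*, vol. 14, 2001.

[18] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.

[19] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory Comput.*, vol. 3, 2007.
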